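\documentclass[english]{IEEEtran}
\usepackage{amsthm}
\usepackage{amsmath}
\usepackage{amssymb}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[thm]{Example}
\newtheorem{defn}[thm]{Definition}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bt}{\boldsymbol{t}}
\newcommand{\bc}{\boldsymbol{c}}
\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\bU}{\boldsymbol{U}}
\newcommand{\bG}{\boldsymbol{G}}

\begin{document}

\title{Shaping Bounds for Geometrically Uniform Codes over $2^{r}$-PSK with Uniformly Distributed Codewords}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In shaping by codeword selection, each message has a set of candidate codewords, and one that satisfies the input constraints is sent. Achtenberg and Raphaeli found the shaping rate needed with independent candidates, and asked whether their analysis carries over to geometrically uniform (GU) codes over $M$-PSK. We study this question for $M=2^{r}$, $r\geq2$, keeping the assumption that a codeword is uniformly distributed and dropping independence. For cosets of $\Z_{M}$-linear codes we obtain the exact shaping rate, a conditional limit theorem whose limit may differ from the classical one, and the transmission rates over the Gaussian channel under mismatched decoding. In the worst case over single letter constraints, these codes need exactly $r-1$ more shaping bits per symbol than random codes. With symbolwise reflections the worst excess is exactly $r-2$. Our main bound covers all GU codes whose size is a power of two, with arbitrary Euclidean symmetries: their worst excess is at least $r-4\sqrt{r}+3$. The condition on the size is essential, since GU codes of unrestricted size have no excess.
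\end{abstract}

\section{Introduction}

Trellis shaping \cite{forney-ts} and related schemes divide a large code into sets, one for each message. The transmitter searches the set for a word that meets the input constraints, while the receiver decodes the large code and ignores the search. Achtenberg and Raphaeli \cite{ar} modeled this by drawing all codewords independently from an i.i.d. distribution $p$. They showed that sets of $2^{NR_{s}}$ words of length $N$ suffice when $R_{s}>D(q^{\star}\parallel p)$. Here $q^{\star}$ is the \emph{conditional limit distribution}, which minimizes the divergence from $p$ subject to the constraints.

They also observed that the selected words are not typical, so they need not share the average error probability of the large code. Thus the \emph{naive rate} $I_{p}(X;Y)-D(q^{\star}\parallel p)$ requires justification. The difficulty disappears for geometrically uniform (GU) codes \cite{forney-gu}, in which all words have the same error probability. This led them to an open question \cite[Sec.~III-D]{ar}. Is the naive analysis accurate for $M$-PSK? In particular, does the conditional limit theorem hold for GU codes over $M$-PSK, so that the required shaping rate is known?

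Later analyses of shaping use random codes, or binary linear codes with a labeling of the constellation \cite{bocherer,mb,bbk}. Such codes are in general not GU. On the side of group codes, Como and Fagnani \cite{cf} showed that $\Z_{M}$-linear codes achieve the capacity of $M$-PSK over the additive white Gaussian noise (AWGN) channel when $M$ is a prime power. The closest work to ours is by Krithivasan and Pradhan \cite{kp} and Sahebi and Pradhan \cite{sp}, who found the source coding rates of random abelian group codes. The direct part of Theorem \ref{thm:linear} below is a special case of their results. Its converse uses the chain of subgroups of $\Z_{M}$, as does the channel coding converse of \cite{cf}. We are not aware of earlier bounds on the shaping rate of nonabelian GU codes, other than the bound that holds for all codes.

In this paper we take $M=2^{r}$ and a uniform $p$. As in \cite{ar}, a codeword picked at random is uniformly distributed, which holds for any code after random scrambling. The codewords may otherwise depend on each other in any way. The following example, derived in Section \ref{sec:special}, shows the effect of structure.

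\begin{example}
\label{ex:intro}Consider unit energy 8-PSK with the average power of the quadrature component limited to $\beta<\frac{1}{2}$. Let $h$ be the binary entropy function. Random sets need $2(1-h(\beta))$ shaping bits per symbol, whereas cosets of $\Z_{8}$-linear codes need $3(1-h(\beta))$. Suppose that the capacity of 8-PSK lies strictly between these numbers. Then the naive rate is positive, yet a reliable scrambled linear code contains, with high probability, no word that meets the constraint.
\end{example}

The reason is that the constraint does not distinguish a symbol from its antipode. A $\Z_{8}$-linear code necessarily contains many words that differ only by antipodes, and these are wasted as candidates.

General GU codes are far richer than linear codes. Their symmetries may reflect symbols, permute them, or mix them by rotations that do not preserve the PSK sequence space. Our main result is that this freedom is limited when the number of words is a power of two. Every word of such a code lies in a linear coset that is contained in the code and is smaller by a factor of at most $16^{N}$, whatever the value of $M$. For large $M$, a constraint that costs $O(\sqrt{r})$ bits with random sets can therefore cost all but $O(\sqrt{r})$ of the $r$ available bits. In contrast, a block version of permutation codes \cite{slepian,bjw} is GU and attains $D(q^{\star}\parallel p)$.

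Section \ref{sec:prelim} fixes notation and defines the code classes. Section \ref{sec:construction} gives the model, summarizes the results and treats linear codes. Section \ref{sec:gu} treats the other GU codes. Section \ref{sec:mismatch} derives the rates under mismatched decoding, and Section \ref{sec:special} evaluates the bounds for particular constraints.

\section{\label{sec:prelim}Preliminaries}

Throughout, $M=2^{r}$ with $r\geq2$, logarithms are to base 2, and $V=\Z_{M}^{N}$. The symbol $x\in\Z_{M}$ is sent as $e^{2\pi\mathrm{i}x/M}$, so $V$ is also a subset of $\mathbb{C}^{N}=\mathbb{R}^{2N}$. An event holds \emph{with high probability} if its probability tends to 1 as $N\rightarrow\infty$.

Let $p$ be uniform on $\Z_{M}$. For a probability mass function $q$ on $\Z_{M}$ and $1\leq j\leq r$, let
\begin{equation}
D_{j}(q)=j-H_{q}(X\bmod2^{j}).
\end{equation}
We write $D(q)=D_{r}(q)=D(q\parallel p)$. Each $D_{j}$ is continuous and convex, $D$ is strictly convex, and $D_{j}\leq\min\{j,D\}$.

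Let $P_{\bx}$ denote the type of $\bx$. There are at most $(N+1)^{M}$ types. For a uniform word $\bU\in V$ and a type $P$ \cite[Ch.~11]{ct},
\begin{equation}
\frac{2^{-ND(P)}}{(N+1)^{M}}\leq\Pr\{P_{\bU}=P\}\leq2^{-ND(P)}.\label{eq:types}
\end{equation}
The same bounds hold modulo $2^{j}$, with $D_{j}$ in place of $D$.

A \emph{PSK symmetry} is a map of $V$ of the form
\begin{equation}
\bx\mapsto\left(\varepsilon_{i}x_{\sigma(i)}+t_{i}\right)_{i=1}^{N},\label{eq:sym}
\end{equation}
where $\varepsilon_{i}=\pm1$, $t_{i}\in\Z_{M}$ and $\sigma$ is a permutation. Its \emph{linear part} is obtained by setting $\bt=0$. These maps are Euclidean isometries, and they respect congruence modulo $2^{j}$.

\begin{defn}
A code $\cS\subseteq V$ is GU if the isometries of $\mathbb{R}^{2N}$ that preserve $\cS$ act transitively on it. We consider five classes of GU codes:
\begin{itemize}
\item $\mathsf{L}$ (\emph{linear}): cosets of subgroups of $V$.
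\item $\mathsf{S}$ (\emph{symbolwise}): orbits of groups of maps (\ref{eq:sym}) in which $\sigma$ is the identity.
\item $\mathsf{P}$: orbits of groups of maps (\ref{eq:sym}), with $|\cS|$ a power of two.
\item $\mathsf{B}$: all GU codes with $|\cS|$ a power of two.
\item $\mathsf{G}$: all GU codes.
\end{itemize}
\end{defn}

The maps (\ref{eq:sym}) without a permutation form a 2-group, so $\mathsf{L}\subseteq\mathsf{S}\subseteq\mathsf{P}\subseteq\mathsf{B}\subseteq\mathsf{G}$. The size of a set is a power of two whenever it is indexed by a whole number of shaping bits. This is also forced when sets of equal size partition $V$ or a linear code.

For a subgroup $T\subseteq V$ and $0\leq i<r$, let $k_{i}$ be the dimension of the binary code $\{\bv\bmod2:2^{i}\bv\in T\}$. These codes increase with $i$, so $k_{0}\leq\cdots\leq k_{r-1}$. The quotient $(T\cap2^{i}V)/(T\cap2^{i+1}V)$ has $2^{k_{i}}$ elements, which gives
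\begin{align}
\log|T\bmod2^{j}| & =k_{0}+\cdots+k_{j-1},\label{eq:low}\\
\log|T\cap2^{j}V| & =k_{j}+\cdots+k_{r-1}\geq\tfrac{r-j}{r}\log|T|.\label{eq:high}
\end{align}

We use four standard facts on finite groups.
\begin{enumerate}
\item[F1.] If $G$ is transitive on $\cS$ and $H$ is a subgroup, every orbit of $H$ has at least $|\cS|/[G:H]$ points.
\item[F2.] If in addition $|\cS|$ is a power of two, a Sylow 2-subgroup $H$ is transitive. Indeed, a stabilizer in $H$ has order at most the 2-part of $|G|/|\cS|$, which is $|H|/|\cS|$.
\item[F3.] A 2-group of permutations of $n$ points has order at most $2^{n}$. It preserves some system of $\lfloor n/2\rfloor$ disjoint pairs, since the number of such systems is odd.
\item[F4.] Every finite dimensional complex representation of a finite 2-group has a basis whose lines are permuted by the group \cite[Sec.~8.5]{serre}.
\end{enumerate}

\section{\label{sec:construction}Shaped code construction}

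Finitely many single letter constraints define the set
\begin{equation}
E=\Big\{q:\sum_{x}q(x)\varphi_{l}(x)\leq\beta_{l}\textrm{ for all }l\Big\}.
\end{equation}
We call $q$ \emph{strict} if all these inequalities are strict, and we assume that a strict $q$ exists. The strict distributions are then dense in $E$. A word is \emph{admissible} if its type belongs to $E$. The minimizer of $D$ over $E$ is $q^{\star}$.

\begin{defn}
A random nonempty set $\cS\subseteq V$ is a \emph{uniform ensemble} if a word $\bU$ drawn uniformly from $\cS$ is uniformly distributed on $V$. A sequence of ensembles, indexed by $N$, has \emph{rate} $R$ if every realization has at most $2^{NR+o(N)}$ words.
\end{defn}

The random sets of \cite{ar} are uniform ensembles. So is any code shifted by an independent uniform word.

For a class $\mathsf{K}$, the \emph{shaping rate} $R_{\mathsf{K}}(E)$ is the infimum of the rates of uniform ensembles of codes in $\mathsf{K}$ that contain an admissible word with high probability. The \emph{worst excess} of the class is
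\begin{equation}
\Delta_{\mathsf{K}}=\sup_{E}\left[R_{\mathsf{K}}(E)-D(q^{\star})\right].
\end{equation}

\subsection{Summary of the Main Results}

For $c\geq0$ define the continuous convex function
\begin{equation}
\rho_{c}(q)=\max_{1\leq j\leq r}\left[\frac{r}{j}D_{j}(q)-\frac{r-j}{j}c\right],
\end{equation}
and let $\rho=\rho_{0}$. We prove that for every $E$
\begin{align}
R_{\mathsf{L}}(E) & =\min_{q\in E}\rho(q),\\
R_{\mathsf{B}}(E) & \geq\min_{q\in E}\rho_{4}(q),\\
R_{\mathsf{G}}(E) & =D(q^{\star}).
\end{align}
The worst excess, in bits per symbol, is as follows (Theorem \ref{thm:worst}).
\begin{center}
\begin{tabular}{cl}
\hline
Class & Worst excess\\
\hline
$\mathsf{L}$ & exactly $r-1$\\
$\mathsf{S}$ & exactly $r-2$\\
$\mathsf{P}$ & positive if and only if $M\geq8$\\
$\mathsf{B}$ & between $r-4\sqrt{r}+3$ and $r-2$,\\
 & and positive for $M\geq64$\\
$\mathsf{G}$ & $0$\\
\hline
\end{tabular}
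\end{center}

In a random linear code of rate $R$, with $R_{\mathsf{L}}(E)<R<r$, the conditional limit distribution minimizes $D$ over $E$ under the additional constraint $\rho(q)\leq R$ (Theorem \ref{thm:clt}). This determines when scrambled linear codes attain the naive rate (Theorem \ref{thm:awgn}).

\subsection{Shaping rate}

The lower bounds rest on a count of candidates modulo $2^{j}$.

\begin{lem}
\label{lem:count}Let $\cS$ be a uniform ensemble. Suppose that in every realization, each word is congruent modulo $2^{j}$ to at least a fraction $2^{-N\lambda-o(N)}$ of the words of $\cS$. Then for every $\epsilon>0$, with high probability all $\bx\in\cS$ satisfy $D_{j}(P_{\bx})\leq\lambda+\epsilon$.
\end{lem}
\begin{IEEEproof}
Let $\alpha$ be the probability that some word violates the inequality. All words congruent to such a word violate it too. Hence, by (\ref{eq:types}),
\begin{align*}
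\alpha2^{-N\lambda-o(N)} & \leq\Pr\{D_{j}(P_{\bU})>\lambda+\epsilon\}\\
 & \leq(N+1)^{M}2^{-N(\lambda+\epsilon)},
\end{align*}
and $\alpha\rightarrow0$.
\end{IEEEproof}

Any uniform ensemble of rate $R$ satisfies the hypothesis with $j=r$ and $\lambda=R$. Therefore
\begin{equation}
R_{\mathsf{K}}(E)\geq D(q^{\star})\quad\textrm{for every class }\mathsf{K}.\label{eq:trivial}
\end{equation}

\begin{defn}
A code $\cS$ is \emph{$c$-linear} if each of its words lies in a coset of a subgroup of $V$ that is contained in $\cS$ and has at least $2^{-cN}|\cS|$ words.
\end{defn}

\begin{lem}
\label{lem:clinear}In a uniform ensemble of $c$-linear codes of rate $R$, for every $\epsilon>0$, with high probability all words satisfy $\rho_{c}(P_{\bx})\leq R+\epsilon$. In particular, if $R<\min_{E}\rho_{c}$, then with high probability no word is admissible.
\end{lem}
\begin{IEEEproof}
By (\ref{eq:high}), each word is congruent modulo $2^{j}$ to at least $(2^{-cN}|\cS|)^{1-j/r}$ words of $\cS$. Apply Lemma \ref{lem:count} for each $j$, with $\lambda=\frac{j}{r}R+\frac{r-j}{r}c$ and with $\epsilon/r$ in place of $\epsilon$.
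\end{IEEEproof}

The \emph{random linear code} of rate $R$ consists of the words
\begin{equation}
\bX(\bu)=\bu\bG+\bv,\quad\bu\in\Z_{M}^{K},\quad K=\lfloor NR/r\rfloor,\label{eq:random}
\end{equation}
where all entries of $\bG$ and $\bv$ are independent and uniform. It is a uniform ensemble. If $R<r$, then with high probability $\bG\bmod2$ has full row rank, and the words are distinct.

We say that $\bu'$ is at \emph{level} $j$ from $\bu$ if $j\leq r$ is the largest integer with $\bu'\equiv\bu\pmod{2^{j}}$. There are at most $2^{K(r-j)}$ such $\bu'$. For each of them, given $\bX(\bu)=\bx$, the word $\bX(\bu')$ is uniform on $\bx+2^{j}V$. The next lemma is the usual second moment computation for group codes (cf. \cite{kp,sp}).

\begin{lem}
\label{lem:second}Let $q_{N}\rightarrow q$ be types, with $\rho(q)<R$. With high probability, the number $Z$ of indices $\bu$ for which $\bX(\bu)$ has type $q_{N}$ is $2^{N(R-D(q))+o(N)}$.
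\end{lem}
\begin{IEEEproof}
Let $\pi_{j}$ be the probability that the type of a uniform word agrees with $q_{N}$ modulo $2^{j}$. Then $\mathbb{E}Z=2^{Kr}\pi_{r}$, which has the stated exponent. Words at level 0 are independent. If $\bX(\bu)$ has type $q_{N}$, a word at level $j\geq1$ has this type with conditional probability $\pi_{r}/\pi_{j}$. Thus
\[
\frac{\mathrm{Var}\,Z}{(\mathbb{E}Z)^{2}}\leq\sum_{j=1}^{r}\frac{2^{-Kj}}{\pi_{j}}=\sum_{j=1}^{r}2^{-N(\frac{j}{r}R-D_{j}(q))+o(N)}.
\]
This tends to 0, and Chebyshev's inequality applies.
\end{IEEEproof}

\begin{thm}
\label{thm:linear}$R_{\mathsf{L}}(E)=\min_{q\in E}\max_{1\leq j\leq r}\frac{r}{j}D_{j}(q)$.
\end{thm}
\begin{IEEEproof}
Linear codes are 0-linear, so Lemma \ref{lem:clinear} gives the lower bound. If $R>\min_{E}\rho$, there is a strict $q$ with $\rho(q)<R$. Types close to $q$ lie in $E$, and Lemma \ref{lem:second} gives an admissible word.
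\end{IEEEproof}

\subsection{Number of codewords}

For $R>R_{\mathsf{L}}(E)$ let
\begin{equation}
q_{R}=\arg\min\{D(q):q\in E,\ \rho(q)\leq R\}.
\end{equation}
The minimizer is unique by strict convexity, and $q_{R}=q^{\star}$ if and only if $R\geq\rho(q^{\star})$. The following is the conditional limit theorem for linear codes.

\begin{thm}
\label{thm:clt}Let $R_{\mathsf{L}}(E)<R<r$ and $\epsilon>0$.
\begin{enumerate}
\item Every uniform ensemble of linear codes of rate $R$ has, with high probability, at most $2^{N(R-D(q_{R})+\epsilon)}$ admissible words.
\item The random linear code has, with high probability, at least $2^{N(R-D(q_{R})-\epsilon)}$ admissible words.
\item The type of a uniformly chosen admissible word of the random linear code tends to $q_{R}$ in probability.
\end{enumerate}
\end{thm}
\begin{IEEEproof}
Let $Q_{\delta}=\{q\in E:\rho(q)\leq R+\delta\}$ and fix $\delta>0$. By Lemma \ref{lem:clinear}, with high probability all admissible words have types in $Q_{\delta}$. The expected number of words of type $P$ is at most $2^{NR+o(N)}\Pr\{P_{\bU}=P\}$. By Markov's inequality, with high probability every type $P$ occurs at most $2^{N(R-D(P)+\delta)}$ times. The compact sets $Q_{\delta}$ decrease to $Q_{0}$, so $\min_{Q_{\delta}}D\rightarrow D(q_{R})$ as $\delta\rightarrow0$. This proves the first part.

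Mixing $q_{R}$ with a little of a strict distribution that has $\rho<R$ gives strict distributions $q$, arbitrarily close to $q_{R}$, with $\rho(q)<R$. Lemma \ref{lem:second} then proves the second part.

Let $O$ be an open neighborhood of $q_{R}$. By compactness and uniqueness, there is $\gamma>0$ such that $D\geq D(q_{R})+\gamma$ on $Q_{\delta}\setminus O$ for all small $\delta$. Hence at most $2^{N(R-D(q_{R})-\gamma/2)}$ admissible words have types outside $O$, with high probability. By the second part, they are a vanishing fraction of the admissible words.
\end{IEEEproof}

\section{\label{sec:gu}Nonlinear geometrically uniform codes}

\subsection{Symbolwise symmetries}

A reflection can change the parity of a symbol and still have order two. This saves shaping rate, but the next theorem limits the saving.

\begin{thm}
\label{thm:symbol}Let $d=\min_{q\in E}D_{2}(q)$. Then
\begin{equation}
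d+(r-2)(d-1)\leq R_{\mathsf{S}}(E)\leq d+r-2.
\end{equation}
\end{thm}
\begin{IEEEproof}
Let $\cS$ be an orbit of a group $G$ of symbolwise maps. Let $T=\{\bt:\cS+\bt=\cS\}$, with the numbers $k_{i}$ of Section \ref{sec:prelim}. Conjugation shows that the linear part of each $g\in G$ preserves $T$, so it acts on $V/T$.

Choose $N-k_{0}$ unit vectors that span $\F_{2}^{N}$ together with $T\bmod2$. They generate $V/T$, since a subgroup of $V$ that is onto modulo 2 is all of $V$. Let $H$ consist of the elements of $G$ with $\varepsilon_{i}=1$ in these coordinates. Then $[G:H]\leq2^{N-k_{0}}$.

The linear part of any $g\in H$ is the identity on $V/T$. Thus $g(\bx)\in\bx+\bt+T$ for all $\bx$, where $\bt=g(0)$. As $g(\cS)=\cS=\cS+T$, it follows that $\cS+\bt=\cS$, that is, $\bt\in T$. So each orbit of $H$ lies in a coset of $T$, and $\cS$ is a union of at most $2^{N-k_{0}}$ cosets of $T$.

Write $|\cS\bmod4|=2^{\ell}$. By (\ref{eq:low}), $\ell\leq N+k_{1}$. By (\ref{eq:high}),
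\[
\log|\cS|\geq\ell+(r-2)k_{1}\geq\ell+(r-2)(\ell-N).
\]
The congruence classes modulo 4 within $\cS$ have equal sizes, since $G$ permutes them transitively. For an ensemble of rate $R$, Lemma \ref{lem:count} therefore applies with $j=2$ and $\lambda=(R+r-2)/(r-1)$. An admissible word can exist with high probability only if $d\leq\lambda$, which is the lower bound.

For the upper bound, let $\Gamma$ be the group of maps $x\mapsto x+2t$ and $x\mapsto1+2t-x$ of $\Z_{M}$. Modulo 4 it acts as $\F_{2}^{2}$, simply transitively, and the kernel consists of the translations by $4\Z_{M}$. Identify $\Z_{4}$ with $\F_{2}^{2}$ through this action. The preimage in $V$ of a coset of a binary linear code in $\F_{2}^{2N}$ is then an orbit of a subgroup of $\Gamma^{N}$.

Let $R'>d$, and take types $q_{N}\rightarrow q$ with $q$ strict and $D_{2}(q)<R'$. Use a binary coset code with a uniform generator matrix of $\lfloor NR'\rfloor$ rows and a uniform shift. Its words are uniform and pairwise independent. By (\ref{eq:types}) and Chebyshev's inequality, with high probability one of them has type $q_{N}\bmod4$. The preimage then contains a word of type $q_{N}$. It is a uniform ensemble of rate $R'+r-2$.
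\end{IEEEproof}

\subsection{Arbitrary symmetries}

A general symmetry of a code need not have the form (\ref{eq:sym}), and need not respect congruences. We recover linear structure from the fact that every coordinate has modulus one.

\begin{thm}
\label{thm:structure}Every GU code over $M$-PSK whose size is a power of two is 4-linear. Every code in $\mathsf{P}$ is 2-linear.
\end{thm}
\begin{IEEEproof}
For a code in $\mathsf{P}$, F2 gives a transitive 2-group of PSK symmetries. By F3 it has at most $2^{N}\cdot2^{N}$ linear parts, so its translations form a subgroup of index at most $4^{N}$. The second claim follows from F1.

For the first claim, view $\cS$ in $\mathbb{C}^{N}$. Let $\boldsymbol{\mu}$ be its centroid and let $W$ be the real span of $\cS-\boldsymbol{\mu}$, of dimension $n\leq2N$. The symmetries of $\cS$ fix $\boldsymbol{\mu}$ and induce a finite group of orthogonal maps of $W$. By F2, this group has a 2-subgroup $G$ that is transitive on $\cS$.

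\emph{1) A group of rotations.} By F4, $G$ permutes the lines of a basis of the complexification of $W$. The elements that fix each line form an abelian subgroup $A_{0}$, of index at most $2^{n}$ by F3. Hence $W$ is an orthogonal sum of $a$ planes, on which $A_{0}$ acts by rotations, and $b$ lines, on which it acts by signs, with $2a+b=n$. Let $A$ be the subgroup of $A_{0}$ acting trivially on the $b$ lines, so that $[A_{0}:A]\leq2^{b}$. The rotation angles define a homomorphism
\[
\theta:A\rightarrow(\mathbb{R}/2\pi\Z)^{a}.
\]
For $u\in\Z^{a}$ let $\chi_{u}(g)=e^{\mathrm{i}u\cdot\theta(g)}$, a character of $A$.

\emph{2) Short relations.} Let $\Lambda\subseteq\Z^{a}$ be generated by all $u$ with $\|u\|_{1}\leq4$ and $\chi_{u}=1$. Let $\bar{\Lambda}$ be the set of integer vectors in the rational span of $\Lambda$. A maximal linearly independent set of these generators spans a lattice of covolume at most $4^{a}$, by Hadamard's inequality. The covolume of $\bar{\Lambda}$ is at least 1. Therefore $|\bar{\Lambda}/\Lambda|\leq4^{a}$.

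Each $g\in A$ defines a character $u\mapsto\chi_{u}(g)$ of $\bar{\Lambda}/\Lambda$. Let $H$ be the subgroup of those $g$ for which this character is trivial. Then
\begin{equation}
[G:H]\leq2^{n}\cdot2^{b}\cdot4^{a}=4^{n}\leq16^{N}.\label{eq:index}
\end{equation}

\emph{3) The orbits of $H$ are linear.} Fix a word of $\cS$, written as $\boldsymbol{z}\in\mathbb{C}^{N}$, and a coordinate $i$. For $g\in A$,
\[
(g\boldsymbol{z})_{i}=\sum_{\|u\|_{1}\leq1}f_{u}\chi_{u}(g)
\]
with complex constants $f_{u}$. In the group ring $\mathbb{C}[\Z^{a}]$ put
\[
f=\sum_{u}f_{u}[u],\qquad f^{*}=\sum_{u}\overline{f_{u}}\,[-u].
\]
The element $ff^{*}-1$ involves only vectors $u$ with $\|u\|_{1}\leq2$. Replacing $[u]$ by $\chi_{u}$ turns it into the zero function on $A$, because $|(g\boldsymbol{z})_{i}|=1$. Two of these vectors give the same character exactly when their difference is in $\Lambda$. Distinct characters are linearly independent, so $ff^{*}=1$ in $\mathbb{C}[\Z^{a}/\Lambda]$, and hence in $\mathbb{C}[\Z^{a}/\bar{\Lambda}]$.

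The group $\Z^{a}/\bar{\Lambda}$ is free abelian. Its group ring is a ring of Laurent polynomials, whose only units are monomials. Thus $f$ is a monomial in this ring. Evaluation at an element of $H$ is well defined on this ring, and so
\[
(g\boldsymbol{z})_{i}=z_{i}\psi_{i}(g),\qquad g\in H,
\]
for some character $\psi_{i}$ of $H$. Both $z_{i}$ and $(g\boldsymbol{z})_{i}$ are $M$-th roots of unity, hence so is $\psi_{i}(g)$. Thus $(\psi_{1},\ldots,\psi_{N})$ is a homomorphism from $H$ to $V$, and the orbit of $\boldsymbol{z}$ under $H$ is a coset of its image. By F1 and (\ref{eq:index}), this coset has at least $2^{-4N}|\cS|$ words.
\end{IEEEproof}

Together with Lemma \ref{lem:clinear}, this proves our main bound.

\begin{thm}
\label{thm:main}A uniform ensemble of GU codes over $2^{r}$-PSK, whose sizes are powers of two and whose rate is below $\min_{E}\rho_{4}$, contains no admissible word with high probability. Hence $R_{\mathsf{B}}(E)\geq\min_{E}\rho_{4}$. Likewise, $R_{\mathsf{P}}(E)\geq\min_{E}\rho_{2}$.
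\end{thm}

\subsection{Unrestricted size}

The size of the code entered only through F2, which let us replace the symmetry group by a 2-group. Without this condition a full symmetric group is available, and the excess disappears.

\begin{thm}
\label{thm:perm}$R_{\mathsf{G}}(E)=D(q^{\star})$. This rate is approached by orbits of groups of PSK symmetries.
\end{thm}
\begin{IEEEproof}
The lower bound is (\ref{eq:trivial}). Let $R>D(q^{\star})$ and take a strict $q$ with $D(q)<R$. Put $n=\lceil(\log N)/R\rceil$ and $m=\lfloor N/n\rfloor$. Draw $\bc_{1},\ldots,\bc_{m}\in\Z_{M}^{n}$ and $\bv\in V$ independently and uniformly. Let
\[
\cS=\left\{\bv+(\bc_{\sigma(1)},\ldots,\bc_{\sigma(m)},0,\ldots,0)\right\},
\]
where $\sigma$ runs over all permutations of the $m$ blocks. This is a uniform ensemble with at most $m!\leq N^{N/n}\leq2^{NR}$ words. It is an orbit of the maps that subtract $\bv$, permute the blocks and add $\bv$ back.

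Let $q_{n}\rightarrow q$ be types of length $n$, and let $\bv_{1},\ldots,\bv_{m}$ be the blocks of $\bv$. Form a bipartite graph that joins $i$ to $k$ when $\bv_{i}+\bc_{k}$ has type $q_{n}$. Every degree is binomial, with a common mean $N^{1-D(q)/R+o(1)}$ by (\ref{eq:types}). By the Chernoff bound, with high probability all degrees are $1+o(1)$ times this mean.

By K\H{o}nig's theorem, the edges of a bipartite graph split into as many matchings as the maximum degree. One of these matchings has $(1-o(1))m$ edges. Extend it to a permutation $\sigma$. The type of the corresponding word tends to $q$, so the word is admissible for large $N$.
\end{IEEEproof}

\section{\label{sec:mismatch}Mismatched Decoding}

We now return to the naive rate. Consider the AWGN channel at a fixed signal to noise ratio, with transition density $w(y\mid x)$. Let $I_{l}$ be the capacity of $2^{l}$-PSK, which is attained by the uniform input, and let $I=I_{r}<r$. Como and Fagnani \cite{cf} proved that the capacity of $\Z_{M}$-linear codes, $\min_{l}\frac{r}{l}I_{l}$, equals $I$. In other words,
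\begin{equation}
I_{l}\geq\tfrac{l}{r}I,\qquad1\leq l\leq r.\label{eq:cf}
\end{equation}

A \emph{linear scheme} of transmission rate $R_{q}$ is a sequence of uniform ensembles of linear codes $\mathcal{C}$, each partitioned into at least $2^{NR_{q}}$ sets. The size of $\mathcal{C}$ and the number of sets are not random. We require two quantities to tend to 0: the expected fraction of sets without an admissible word, and the average probability that maximum likelihood decoding over all of $\mathcal{C}$ returns a wrong codeword. The latter does not depend on which word is selected. The scheme is \emph{nested} if the sets are cosets of one subgroup, as in trellis shaping.

\begin{thm}
\label{thm:awgn}If $I<R_{\mathsf{L}}(E)$, no linear scheme exists. If $I>R_{\mathsf{L}}(E)$, the supremum of $R_{q}$ is
\begin{align}
I-D(q_{I}) & \quad\textrm{over all linear schemes},\\
I-R_{\mathsf{L}}(E) & \quad\textrm{over nested linear schemes}.
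\end{align}
In this case linear schemes approach the naive rate $I-D(q^{\star})$ if and only if $\rho(q^{\star})\leq I$, and nested ones if and only if $\rho(q^{\star})=D(q^{\star})$.
\end{thm}
\begin{IEEEproof}
By Fano's inequality, $|\mathcal{C}|\leq2^{NI+o(N)}$. Lemma \ref{lem:clinear} gives the first claim. With high probability at least half of the sets contain an admissible word, so Theorem \ref{thm:clt} gives $R_{q}\leq I-D(q_{I})$. In a nested scheme, a uniformly chosen set is itself a uniform ensemble of linear codes of rate $I-R_{q}$. Theorem \ref{thm:linear} gives $I-R_{q}\geq R_{\mathsf{L}}(E)$.

For the direct part, take the code (\ref{eq:random}) with $R<I$. Let $w_{j}(y\mid x)$ be the average of $w(y\mid x')$ over $x'\equiv x\pmod{2^{j}}$. Given the sent word $\bx$ and the output $\by$, Markov's inequality shows that a competitor at level $j<r$ is at least as likely as $\bx$ with probability at most
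\[
\prod_{i=1}^{N}\frac{w_{j}(y_{i}\mid x_{i})}{w(y_{i}\mid x_{i})}.
\]
By the law of large numbers, this is $2^{-NI_{r-j}+o(N)}$ with high probability. There are at most $2^{NR(r-j)/r}$ such competitors. By (\ref{eq:cf}) and the union bound, the error probability tends to 0. We may condition on $\bG\bmod2$ having full row rank, which fixes $|\mathcal{C}|$ and keeps the ensemble uniform.

As in Theorem \ref{thm:clt}, take a strict $q$ close to $q_{I}$ with $\rho(q)<I$, and then take $R$ close to $I$. Lemma \ref{lem:second} provides $2^{N(R-D(q))+o(N)}$ admissible words, and we place one in each set.

For a nested scheme, fix $R_{s}$ with $R_{\mathsf{L}}(E)<R_{s}<R$. Let the last $\lfloor NR_{s}/r\rfloor$ entries of $\bu$ vary within a set, and let the other entries carry the message. Each set is a random linear code of rate $R_{s}$, so it contains an admissible word with high probability.

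The last statement follows from $\rho\geq D$ and the uniqueness of $q^{\star}$.
\end{IEEEproof}

\section{\label{sec:special}Special cases}

\subsection{8-PSK with a quadrature power constraint}

Let $M=8$, $\varphi(x)=\sin^{2}(\pi x/4)$ and $0<\beta<\frac{1}{2}$. The cost depends only on $x\bmod4$ and takes the values $0,\frac{1}{2},1,\frac{1}{2}$. Define on $\Z_{4}$
\begin{equation}
\nu=\left((1-\beta)^{2},\ \beta(1-\beta),\ \beta^{2},\ \beta(1-\beta)\right).\label{eq:nu}
\end{equation}
Then $-\log\nu$ is an increasing affine function of $\varphi$, and the constraint is equivalent to
\[
-\sum_{x}q(x)\log\nu(x\bmod4)\leq H(\nu)=2h(\beta).
\]
It follows that $q^{\star}(x)=\nu(x\bmod4)/2$ and that
\[
\min_{E}D_{2}=D(q^{\star})=2(1-h(\beta)).
\]
Thus $\rho\geq\frac{3}{2}D_{2}\geq3(1-h(\beta))$ on $E$. Equality holds at $q^{\star}$, because $D_{1}(q^{\star})=1-h(2\beta(1-\beta))\leq1-h(\beta)$. Therefore
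\begin{equation}
R_{\mathsf{L}}(E)=\rho(q^{\star})=3(1-h(\beta)),
\end{equation}
as stated in Example \ref{ex:intro}. By Theorem \ref{thm:awgn}, no linear scheme exists when $I$ is below this value. Above it, linear schemes approach the naive rate, while nested ones lose exactly $1-h(\beta)$ bits.

Theorem \ref{thm:symbol} gives $R_{\mathsf{S}}(E)\geq3-4h(\beta)$, which exceeds $D(q^{\star})$ when $h(\beta)<\frac{1}{2}$. Theorem \ref{thm:main} shows no excess for $M=8$. The following result is proved in the Appendix by a separate argument.

\begin{thm}
\label{thm:8psk}For this constraint, if $h(\beta)<\frac{1}{12}$, then $R_{\mathsf{P}}(E)>D(q^{\star})$.
\end{thm}

\subsection{QPSK with a different limit distribution}

Let $M=4$, let $\varphi$ take the values $0,1,0,2$, and let $\beta=\frac{4}{11}$. Then $q^{\star}=\frac{1}{11}(4,2,4,1)$, which is proportional to $2^{-\varphi}$ and meets the constraint with equality. It has $D(q^{\star})\approx0.177$ and $\rho(q^{\star})\approx0.309$. The distribution $q=\frac{1}{66}(23,16,23,4)$ is also in $E$, and $\rho(q)\approx0.230$. Hence for $0.24\leq R\leq0.30$ the random linear code has exponentially many admissible words, but their limit distribution is not $q^{\star}$.

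\subsection{The worst constraints}

The largest excess arises when nearly all symbols must lie in a smaller PSK constellation.

\begin{thm}
\label{thm:worst}For $M=2^{r}$ with $r\geq2$, we have $\Delta_{\mathsf{L}}=r-1$, $\Delta_{\mathsf{S}}=r-2$, $\Delta_{\mathsf{G}}=0$ and
\begin{equation}
r-4\sqrt{r}+3\leq\Delta_{\mathsf{B}}\leq\Delta_{\mathsf{P}}\leq r-2.
\end{equation}
Moreover, $\Delta_{\mathsf{P}}>0$ if and only if $M\geq8$, and $\Delta_{\mathsf{B}}>0$ if $M\geq64$.
\end{thm}
\begin{IEEEproof}
Since $D_{j}\leq\min\{j,D\}$, we have $\frac{r}{j}D_{j}\leq D+r-j$, so $\Delta_{\mathsf{L}}\leq r-1$. Theorem \ref{thm:symbol} and the inclusions between the classes give the upper bounds $r-2$. Theorem \ref{thm:perm} gives $\Delta_{\mathsf{G}}=0$.

Now require that at most a fraction $\beta$ of the symbols be nonzero modulo $2^{j}$. This constraint involves only residues modulo $2^{j}$, so $D(q^{\star})=\min_{E}D_{j}$, which tends to $j$ as $\beta\rightarrow0$. With $j=1$, Theorem \ref{thm:linear} gives $\Delta_{\mathsf{L}}\geq r-1$. With $j=2$, Theorem \ref{thm:symbol} gives $\Delta_{\mathsf{S}}\geq r-2$. For any $j\leq r$, Theorem \ref{thm:main} gives
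\[
\Delta_{\mathsf{P}}\geq\frac{(r-j)(j-2)}{j},\qquad\Delta_{\mathsf{B}}\geq\frac{(r-j)(j-4)}{j}.
\]
For $r\geq4$, the choice $j=\lceil2\sqrt{r}\rceil$ yields $\Delta_{\mathsf{B}}\geq r-4\sqrt{r}+3$. For $r=2,3$ this bound is negative. The choice $j=5$ shows $\Delta_{\mathsf{B}}>0$ for $r\geq6$, and $j=3$ shows $\Delta_{\mathsf{P}}>0$ for $r\geq4$. Theorem \ref{thm:8psk} covers $r=3$.
\end{IEEEproof}

\section{Conclusions}

We examined whether the random coding analysis of shaping extends to GU codes over $2^{r}$-PSK with uniformly distributed codewords. For linear codes it does so under an additional constraint on the residues of the input distribution, which determines the shaping rate, the limit distribution and the transmission rates. For GU codes whose size is a power of two, no choice of symmetries avoids a worst excess of $r-O(\sqrt{r})$ bits. GU codes of unrestricted size attain the random shaping rate.

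All our lower bounds use the uniformity of the codewords. They do not apply to a fixed coset chosen to suit the constraint. We have not determined the shaping rate of the classes $\mathsf{S}$, $\mathsf{P}$ and $\mathsf{B}$ for each individual constraint, nor whether $\Delta_{\mathsf{B}}>0$ for $M=8,16,32$.

\appendix

We prove Theorem \ref{thm:8psk}. The idea is that a code of nearly optimal rate has many symmetries that each change only two symbols modulo 4. The resulting neighbors of an admissible word are too numerous for a uniform ensemble.

Write $h=h(\beta)$ and $d=2-2h$, and let a bar denote reduction modulo 4. Consider a uniform ensemble in $\mathsf{P}$ of rate $d+\eta$ that contains an admissible word with high probability. Congruence classes within a code have equal sizes. Hence, with $\nu$ as in (\ref{eq:nu}),
\[
\mathbb{E}\left[\nu^{N}(\bar{\cS})/|\bar{\cS}|\right]=\mathbb{E}\,\nu^{N}(\bar{\bU})=4^{-N}.
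\]
By Markov's inequality, for large $N$ there is a realization with an admissible word $\bx$ and with $\nu^{N}(\bar{\cS})\leq2\cdot4^{-N}|\bar{\cS}|$. Admissibility means that $\nu^{N}(\bar{\bx})\geq2^{-2Nh}$. Therefore
\begin{equation}
|\bar{\cS}|\geq2^{Nd-1}\,\frac{\nu^{N}(\bar{\cS})}{\nu^{N}(\bar{\bx})}\geq2^{Nd-1}.\label{eq:app}
\end{equation}

Let $G$ be a transitive 2-group of PSK symmetries of $\cS$, let $T$ be its group of translations, and let $|T\cap4V|=2^{k}$. Since $2^{k}|\bar{\cS}|\leq|\cS|$, we have $k\leq\eta N+o(N)$. Let $J$ be an information set of $k$ coordinates for the binary code $T\cap4V$. Every nonzero element of $T$ has a nonzero multiple in $T\cap4V$, so none vanishes on $J$.

By F3, $G$ preserves a system of $n=\lfloor N/2\rfloor$ pairs of coordinates. Let $H$ consist of the elements that map each pair to itself, and that act as the identity on the pairs meeting $J$ and on the unpaired coordinate, if any. A pair has $2\cdot16^{2}=2^{9}$ PSK symmetries and a single coordinate has $2^{4}$, so $[G:H]\leq2^{n+9k+4}$.

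The group $H$ contains no nonzero translation. Taking linear parts thus embeds it in $F^{n}$, where $F$ is the group of the eight signed $2\times2$ permutation matrices. Let $G_{0}$ be the stabilizer of $\bar{\bx}$ in $G$, and put $s=2Nh+9k+5$. From $|G|=|\bar{\cS}||G_{0}|$ and (\ref{eq:app}),
\[
8^{n}\geq|H|\geq8^{n}2^{-s}|G_{0}|.
\]
Hence $[F^{n}:H]\leq2^{s}$ and $|G_{0}|\leq2^{s}$.

We have $F/\{\pm1\}\cong\F_{2}^{2}$, and the commutator of $F$ induces the nondegenerate alternating form $\omega$ on this space. Let $W$ be the image of $H$ in $\F_{2}^{2n}$. It has codimension at most $s$. Regard $C=H\cap\{\pm1\}^{n}$ as a binary code of length $n$. It contains all commutators of $H$. So for each $u\in C^{\perp}$, the form $\sum_{j}u_{j}\omega(w_{j},w_{j}')$ vanishes on $W\times W$. This form has rank twice the weight of $u$, and therefore the weight of $u$ is at most $s$. The average weight in a binary linear code is half the size of its support. Thus $C^{\perp}$ is supported on at most $2s$ positions.

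For each of the other pairs $j$, there is $g_{j}\in H$ whose linear part is $-1$ on that pair and the identity elsewhere. Its square is a translation in $H$, so $g_{j}^{2}$ is the identity. Outside pair $j$, the map $g_{j}$ is then a translation by multiples of 4. Modulo 4, it changes only pair $j$.

The $g_{j}$ are independent commuting involutions, so at most $s$ of them lie in $G_{0}$. At least $n-3s$ of them move $\bar{\bx}$, and applying any subset of these gives a different word of $\bar{\cS}$. Each one multiplies $\nu^{N}$ by at least $\kappa=(\beta/(1-\beta))^{4}$. Hence
\[
\nu^{N}(\bar{\cS})\geq(1+\kappa)^{n-3s}\nu^{N}(\bar{\bx}).
\]
Substituting into (\ref{eq:app}) and letting $N\rightarrow\infty$ gives
\[
\eta\geq\left(\tfrac{1}{2}-6h-27\eta\right)\log(1+\kappa).
\]
For $h<\frac{1}{12}$, this bounds $\eta$ below by a positive constant that depends only on $\beta$. \hfill\IEEEQED

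\end{document}
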